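\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\one}{{\bf 1}}
\newcommand{\bprf}{\noindent{\bf Proof.} }
\newcommand{\eprf}{\hspace*{\fill}$\blacksquare$}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}}

\begin{document}

\begin{center}
{\bf\Large CLT for linear spectral statistics of Fisher matrices with unrestricted population covariance matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

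\centerline{\bf Abstract}

The power of invariant tests comparing two covariance matrices is governed by linear spectral statistics of a Fisher matrix with unequal populations. The known central limit theorem for these statistics needs a bounded and convergent population spectrum, a dimension $p$ proportional to the sample sizes $n_1,n_2$ with $\lim p/n_2<1$, and analytic test functions. For non-Gaussian data it also postulates the convergence of certain random averages. We remove all these restrictions. Our theorem holds for every sequence of positive definite covariance matrices as soon as $n_1-p$ and $n_2-p$ tend to infinity, however slowly, and this condition is necessary for such a statement. It also covers dimensions larger than both sample sizes, under an explicit condition on the populations. It needs four moments, applies to $C^3$ functions, and has explicit mean and covariance. The power function of the likelihood ratio test is derived as an application.

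\section{Introduction}

Two covariance matrices $\Sigma_1,\Sigma_2$ of order $p$ are usually compared through the {\em Fisher matrix}
\[
{\bf F}=B_1B_2^{-1},
\]
where $B_a$ is the sample covariance matrix of $n_a$ observations from the $a$-th population. Most classical criteria are {\em linear spectral statistics} (LSS) $\sum_if(\lambda_i^{\bf F})$ of its eigenvalues. Their law under $\Sigma_1=\Sigma_2$ gives the size of a test. Power calculations need their law for a general pair $(\Sigma_1,\Sigma_2)$.

For one sample covariance matrix, the central limit theorem (CLT) for LSS is due to Bai and Silverstein \cite{BS}. Najim and Yao \cite{NY} allowed general fourth moments and non-analytic functions, and Liu et al.\ \cite{LHBS} allowed diverging spikes. Recent extensions to separable models \cite{RHYC,HP} assume bounded population matrices, proportional growth and analytic functions. For two samples with $\Sigma_1=\Sigma_2$, Zheng \cite{Z} proved the CLT for Fisher matrices, and Bai, Hu, Pan and Zhou \cite{BHPZ} extended it to $\lim p/(n_1+n_2)<1$.

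For unequal populations, the most general CLT that we know is Theorem 3.1 of Zheng, Bai and Yao \cite{ZBY}. It assumes that
\begin{enumerate}
\item[(i)] $p/n_1\to y_1\in(0,\infty)$ and $p/n_2\to y_2\in(0,1)$;
\item[(ii)] the eigenvalues of $\Sigma_2^{-1}\Sigma_1$ are bounded and have a limiting distribution;
\item[(iii)] the test functions are analytic;
\item[(iv)] if the fourth moments are not Gaussian, four averages of products of random resolvent entries converge.
\end{enumerate}
The limits in (iv) enter the mean and covariance. Two of them are identified in \cite{ZBY}, for diagonal population matrices.

We replace (i) and (ii) by one condition: two explicit numbers $\nu_1,\nu_2$, the residual degrees of freedom of the samples, tend to infinity. Since $\nu_a\ge n_a-p$, {\em nothing is required of the populations} when $\min(n_1,n_2)-p\to\infty$, and we show that this range cannot be enlarged. The condition also admits $p>\max(n_1,n_2)$. In (iii), three derivatives suffice. Hypothesis (iv) is dropped, and the fourth-moment terms are computed for arbitrary eigenvectors.

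As in \cite{Z,ZBY}, we treat the two samples in turn. Within a sample, however, we follow the conditional expectation of $\det(wB_1+B_2)$ as the observations are revealed. These expectations are mixed characteristic polynomials in the sense of Marcus, Spielman and Srivastava \cite{MSS}. They are stable, so they obey the negative correlation inequalities studied in \cite{BBL}. The main new step, Lemmas \ref{step} and \ref{ric}, turns these inequalities into a bound on the conditional variances whose constant depends on neither the dimensions nor the populations. No estimate of extreme eigenvalues is used. We borrow from \cite{NY} the use of Gaussian parameters that vary with the sample size, from \cite{Joh} the Chebyshev expansion, and from \cite{Sh} the passage to non-analytic functions through an a priori bound. A different martingale proof of a CLT for log-determinants is in \cite{HLN}.

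Section 2 gives the assumptions and the deterministic approximation of the spectrum. Section 3 states the CLT. Sections 4 and 5 treat the evaluation of its parameters and an application, and Section 6 lists its limitations. All proofs are in the Appendix.

\section{Approximating spectral distribution of general Fisher matrices}

For $a=1,2$ let $\Gamma_a$ be a nonrandom $p\times m_a$ matrix, let $x_{aj}=(x_{aij})_{i\le m_a}$ be random vectors, and put
\[
\Sigma_a=\Gamma_a\Gamma_a^*,\qquad B_a=\frac1{n_a}\sum_{j=1}^{n_a}\Gamma_ax_{aj}x_{aj}^*\Gamma_a^*,\qquad M(w)=wB_1+B_2 .
\]
Limits are taken along an arbitrary sequence of such arrays. Since $B_2$ may be singular, we work with the eigenvalues $b_1,\dots,b_p\in[0,1]$ of $B_1(B_1+B_2)^{-1}$. When ${\bf F}$ exists, $b_i=\lambda_i^{\bf F}/(1+\lambda_i^{\bf F})$.

\begin{description}
\item{\bf Assumption [A]} The $x_{aij}$ are independent, with mean 0, variance 1 and $\E|x_{aij}|^4\le C_0$. Either they and the $\Gamma_a$ are real, and $\kappa=2$; or $|\E x_{aij}^2|^2\le C_0/n_a$, and $\kappa=1$. Put $\beta_{aij}=\E|x_{aij}|^4-1-\kappa$.
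\item{\bf Assumption [B]} For $a=1,2$ and every $\epsilon>0$,
\[
\frac1{n_a^2}\max_{|{\mathcal I}|\le n_a}\sum_{i\in{\mathcal I}}\sum_{j=1}^{n_a}\E\big[|x_{aij}|^41_{\{|x_{aij}|>\epsilon\sqrt{n_a}\}}\big]\to0 .
\]
\item{\bf Assumption [C]} $q:=n_1+n_2-p>0$, the matrix $\Sigma_1+\Sigma_2$ is nonsingular, ${\rm rank}\,\Sigma_1>p-n_2$ and ${\rm rank}\,\Sigma_2>p-n_1$.
\end{description}
Assumption [B] follows from the Lindeberg condition of \cite{ZBY} in their setting. It always holds when the $|x_{aij}|^4$ are uniformly integrable.

Let $\theta_1,\dots,\theta_p\in[0,\infty]$ be the eigenvalues of $\Sigma_1$ relative to $\Sigma_2$. For $w>0$ consider the system
\begin{equation}\label{sys}
\nu_1=n_1-\sum_id_i,\quad \nu_2=n_2-\sum_i(1-d_i),\quad d_i=\frac{\theta_iu}{1+\theta_iu},\quad u=w\,\frac{\nu_1/n_1}{\nu_2/n_2}.
\end{equation}
It has exactly one solution with $\nu_1,\nu_2>0$. Indeed $\nu_2=q-\nu_1$, and as $\nu_1$ runs through $(0,q)$ the sum $\nu_1+\sum d_i$ increases strictly and, by [C], crosses $n_1$. We denote the solution by $\nu_a(w),u(w),d_i(w)$.

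\begin{description}
\item{\bf Assumption [D]} $\nu:=\min\{\nu_1(1),\nu_2(1)\}\to\infty$.
\end{description}

\begin{rem}\label{remD}\rm
Assumption [D] holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\min(n_1,n_2)-p\to\infty$, with no condition on the $\theta_i$ or on $n_1/n_2$.
\item[(b)] $n_1\asymp n_2$, $q\to\infty$, and the empirical distribution of the $\theta_i$ is tight in $(0,\infty)$.
\item[(c)] Conditions (i) and (ii) of the Introduction hold.
\end{enumerate}
Case (a) follows from $\nu_a\ge n_a-p$. In (b) and (c), if $\nu_1(1)$ were bounded along a subsequence, then $u(1)\to0$, so $n_1-\nu_1=\sum d_i=o(n_1)$, which is absurd. For $\nu_2$ use symmetry in (b), and $\nu_2\ge n_2-p$ in (c).
\end{rem}

Write $\det(t\Sigma_1+\Sigma_2)=\sum_js_jt^j$ and $(n)_j=n(n-1)\cdots(n-j+1)$, and put
\begin{equation}\label{P}
P(w)=\sum_{j=0}^ps_j\frac{(n_1)_j(n_2)_{p-j}}{n_1^jn_2^{p-j}}w^j,\qquad \psi_b(w)=\frac{wb}{1-b+wb}.
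\end{equation}

\begin{thm}\label{lsd}
Assume [A] and [C].
\begin{enumerate}
\item[(i)] $\E\det M(w)=P(w)=P(1)\prod_{i=1}^p(1-\bar b_i+w\bar b_i)$, with $P(1)>0$ and $\bar b_i\in[0,1]$.
\item[(ii)] There is a unique probability measure $U$ on $[0,1]$ with $p\int\psi_b(w)\,dU(b)=n_1-\nu_1(w)$ for all $w>0$. Moreover $|\sum_i\psi_{\bar b_i}(w)-p\int\psi_b(w)\,dU(b)|\le1$ for all $w>0$.
\end{enumerate}
\end{thm}

With $z=-1/w$ and $m_0=1/u$, the system \eqref{sys} becomes the equation of \cite[Theorem 2.1]{ZBY} for the current ratios $p/n_a$ and the current population spectrum. Thus $U$ is their spectral distribution, written on the scale $b=\lambda/(1+\lambda)$.

\section{CLT for LSS of general Fisher matrices}

We center the statistic at the numbers $\bar b_i$:
\[
W(\varphi)=\sum_{i=1}^p\varphi(b_i)-\sum_{i=1}^p\varphi(\bar b_i).
\]
Let $T_k$ be the Chebyshev polynomials, and let $\mathcal A$ be the space of real functions
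\[
\varphi(b)=\sum_{k\ge0}\hat\varphi_kT_k(1-2b)\quad\mbox{with}\quad\sum_{k\ge1}k^2\log(2k)\,|\hat\varphi_k|<\infty .
\]
It contains $C^3[0,1]$, since such functions satisfy $\sum k^6\hat\varphi_k^2<\infty$. With $u=u(w)$ define
\[
A_1(w)=u\,\Gamma_1^*(u\Sigma_1+\Sigma_2)^{-1}\Gamma_1,\qquad A_2(w)=\Gamma_2^*(u\Sigma_1+\Sigma_2)^{-1}\Gamma_2 .
\]
Put $\rho(w,w')=\sum_id_i(w)(1-d_i(w'))$, and
\begin{align}
J(w,w')&=\frac{\nu_1(w)\nu_2(w)+\nu_2(w)\rho(w,w')+\nu_1(w)\rho(w',w)}{n_1n_2}\nonumber\\
&=\frac{\nu_1(w)\nu_1(w')}{n_1^2}\cdot\frac{w-w'}{u(w)-u(w')},\label{J}\\
\cC(w,w')&=-\kappa\log J(w,w')+\sum_{a=1}^2\frac1{n_a^2}\sum_{i,j}\beta_{aij}A_a(w)_{ii}A_a(w')_{ii}.\label{C}
\end{align}
The two forms of $J$ agree because
\begin{equation}\label{rho}
\nu_1(w')-\nu_1(w)=\nu_2(w)-\nu_2(w')=\rho(w,w')-\rho(w',w),\qquad \frac{\rho(w,w')}{u(w)}=\frac{\rho(w',w)}{u(w')}.
\end{equation}
Finally put $w(\zeta)=(1+\zeta)^2/(1-\zeta)^2$ and expand at the origin:
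\[
\cC(w(\zeta),w(\zeta'))=\sum_{k,l\ge0}c_{kl}\zeta^k\zeta'^l .
\]
Our main result is the following.

\begin{thm}\label{main}
Assume [A]--[D]. Then $B_1+B_2$ is nonsingular with probability tending to one. The $c_{kl}$ with $k+l\ge1$ are bounded by a constant depending only on $C_0$, so that for $\varphi,\chi\in\mathcal A$ the quantities
\begin{equation}\label{par}
\mu(\varphi)=\frac14\sum_{k\ge1}k\hat\varphi_k\sum_{l=0}^kc_{l,k-l},\qquad
\sigma(\varphi,\chi)=\frac14\sum_{k,l\ge1}kl\,c_{kl}\hat\varphi_k\hat\chi_l
\end{equation}
are bounded. For every $\varphi\in\mathcal A$,
\[
\E e^{iW(\varphi)}-e^{i\mu(\varphi)-\sigma(\varphi,\varphi)/2}\to0 .
\]
Hence $(W(\varphi_1),\dots,W(\varphi_s))$ converges weakly to a Gaussian vector, with the limiting means and covariances, along every subsequence on which these converge.
\end{thm}

The usual centering is also available.

\begin{prop}\label{center}
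For $\varphi\in C^\infty[0,1]$, Theorem \ref{main} holds for $\sum_i\varphi(b_i)-p\int\varphi\,dU$. The covariance is unchanged, and the mean is computed with $\kappa-1$ in place of the coefficient $\kappa$ in \eqref{C}.
\end{prop}

\begin{rem}\rm
The theorem of \cite{ZBY} concerns functions analytic on a neighbourhood of an interval to which the nonzero spectrum is confined. After a smooth cutoff outside that interval, such functions are covered by Proposition \ref{center} and Remark \ref{remD}(c).
\end{rem}

\begin{prop}\label{sharp}
Let $n_1,n_2\to\infty$ and $p<n_1+n_2$, and suppose that $\min(n_1,n_2)-p$ does not tend to $+\infty$. Then there are real Gaussian populations with positive definite covariance matrices for which, along a subsequence, $\sum_ib_i$ minus a nonrandom term converges to a nondegenerate law on $[0,1]$.
\end{prop}

So the Gaussian approximation holds for all populations {\em if and only if} $\min(n_1,n_2)-p\to\infty$.

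Theorem \ref{main} rests on a CLT for $\cZ(w)=\log\det M(w)-\log\E\det M(w)$, whose variance may diverge. If $\Sigma_1,\Sigma_2$ are nonsingular, we also put $M(\infty)=B_1$, $d_i(0)=0$, $d_i(\infty)=1$, $A_1(0)=0$, $A_2(\infty)=0$, $A_1(\infty)=\Pi_1$ and $A_2(0)=\Pi_2$, where $\Pi_a=\Gamma_a^*\Sigma_a^{-1}\Gamma_a$. The first two equations of \eqref{sys} and the first form of $J$ then define $\cC$ on $[0,\infty]^2$ when $p<\min(n_1,n_2)$.

\begin{thm}\label{logdet}
Assume [A]--[D]. Fix finitely many $w_l\in(0,\infty)$. Let $t_l$ be bounded real sequences such that $s^2=\sum_{l,m}t_lt_m\cC(w_l,w_m)$ is bounded. Then
\[
\E\exp\Big\{i\sum_lt_l\big[\cZ(w_l)+\tfrac12\cC(w_l,w_l)\big]\Big\}-e^{-s^2/2}\to0 .
\]
The values $w_l=0,\infty$ are allowed if $\Sigma_1,\Sigma_2$ are nonsingular and $\min(n_1,n_2)-p\to\infty$.
\end{thm}

\section{Evaluation of the asymptotic parameters}

No contour integral is needed. The $\bar b_i$ come from the roots of the polynomial \eqref{P}. One monotone scalar equation gives $u(1)$. By \eqref{sys}, $w$ is a rational function of $u$, so reversion of a power series gives $u(w)$ and then the $c_{kl}$. For polynomial $\varphi$ the sums \eqref{par} are finite.

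For example, take the trace statistic $\varphi(b)=b$. Evaluate all quantities at $w=1$, and put $\rho=\sum d_i(1-d_i)$, $\rho_2=\sum d_i^2(1-d_i)$, $\lambda=\nu_1\nu_2/(\nu_1\nu_2+q\rho)$ and $\dot A_a=(-1)^{a-1}\lambda(A_a-A_a^2)$. Then
\begin{align*}
\mu(\varphi)&=\kappa\lambda\,\frac{\rho\nu_1-q\rho_2}{\nu_1\nu_2+q\rho}-\sum_a\frac1{n_a^2}\sum_{i,j}\beta_{aij}(A_a)_{ii}(\dot A_a)_{ii},\\
\sigma(\varphi,\varphi)&=\frac\kappa6\Big[\frac{u'''}{u'}-\frac32\Big(\frac{u''}{u'}\Big)^2\Big]+\sum_a\frac1{n_a^2}\sum_{i,j}\beta_{aij}(\dot A_a)_{ii}^2 .
\end{align*}
For Gaussian data with $\Sigma_1=\Sigma_2$, $n_1=n_2$ and $y=p/n_1<2$, this variance equals $\kappa y(2-y)/16$.

\section{Application to the power of the likelihood ratio test}

Let $\alpha_a=n_a/(n_1+n_2)$. The likelihood ratio test of $\Sigma_1=\Sigma_2$ rejects for large values of
\[
T=\log\det(\alpha_1B_1+\alpha_2B_2)-\alpha_1\log\det B_1-\alpha_2\log\det B_2 .
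\]
Its null law in high dimension is studied in \cite{BJYZ,JY,Do}. Put $w_*=n_1/n_2$, $\ell(w)=\log\E\det M(w)-\frac12\cC(w,w)$, and
\begin{align*}
m_T={}&p\log\alpha_2+\ell(w_*)-\alpha_1\ell(\infty)-\alpha_2\ell(0),\\
s_T^2={}&-\kappa\log J(w_*,w_*)+\kappa\sum_a\Big[2\alpha_a\log\frac{\nu_a(w_*)}{n_a}-\alpha_a^2\log\Big(1-\frac p{n_a}\Big)\Big]\\
&+\sum_a\frac1{n_a^2}\sum_{i,j}\beta_{aij}\big(A_a(w_*)-\alpha_a\Pi_a\big)_{ii}^2 .
\end{align*}
Assume [A], [B], $\min(n_1,n_2)-p\to\infty$ and $\liminf s_T>0$. Apply Theorem \ref{logdet} at the points $0,1,\infty$, with $\sqrt{w_*}\,\Gamma_1$ in place of $\Gamma_1$. This gives $(T-m_T)/s_T\Rightarrow N(0,1)$ for arbitrary positive definite $\Sigma_1,\Sigma_2$. The test with critical value $t$ therefore has power $1-\Phi((t-m_T)/s_T)+o(1)$.

\section{Concluding remarks}

The approximation in Theorem \ref{main} is on the unit scale. If $\sigma(\varphi,\varphi)\to0$, as happens when $p/\min(n_1,n_2)\to0$, it says only that $W(\varphi)-\mu(\varphi)\to0$ in probability. We do not claim that the class $\mathcal A$ is optimal, or that [D] is necessary for each individual sequence of populations. As in the main theorem of \cite{ZBY}, the population means are taken to be known.

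\appendix
\section{Appendix: Proofs}

\subsection{Preliminaries}

Constants $C$ depend only on $C_0$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$, and $[\zeta^k]$ extracts a Taylor coefficient. We identify the unit disc with $\mathbb D=\mathbb C\setminus(-\infty,0]$ through $w(\zeta)$.

{\em Reduction.} Replace $\Gamma_a$ by $(\Gamma_a,\varepsilon I)$ and append independent standard Gaussian entries to each $x_{aj}$. For fixed sample sizes, as $\varepsilon\to0$, the $B_a$ converge almost surely and all deterministic quantities above converge, by the implicit function theorem. For the modified array, Theorem \ref{logdet} gives a positive lower bound on $\det M(w)$, with probability tending to one, that does not depend on how fast $\varepsilon\to0$. So the original matrix is nonsingular with probability tending to one, and all statements pass to it if $\varepsilon\to0$ fast enough.

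We may thus assume that the observations have densities and that $\Sigma_a\succ0$. After a common linear change of coordinates, $\Sigma_1=\diag(\theta_i)$ and $\Sigma_2=I$.

{\em Quadratic forms.} For a vector $x$ as in [A], a direct computation and Burkholder's inequality give
\begin{equation}\label{Q1}
\E|x^*Sx-\tr S|^2\le C\|S\|_2^2,\qquad \E\Big|\sum_{i\ne j}\bar x_iS_{ij}x_j\Big|^4\le C\|S\|_2^4 .
\end{equation}
Independent $V_i\ge0$ satisfy $\Pr(\sum(V_i-\E V_i)\le-t)\le\exp(-t^2/(2\sum\E V_i^2))$. Applying this to the diagonal part, we get
\begin{equation}\label{Q2}
\Pr(x^*Sx-\tr S<-1/2)\le C\|S\|_2^4\qquad(S\succeq0).
\end{equation}

{\em Harnack's inequality.} If $F$ is analytic in the disc, omits $(-\infty,0]$ and has $F(0)>0$, then $\Re\sqrt F>0$. Hence
\begin{equation}\label{H}
|F(\zeta)/F(0)|^{\pm1}\le4(1-|\zeta|)^{-2}.
\end{equation}

{\em Stable polynomials.} Call a polynomial stable if it is identically zero or has no zero with all variables in the open upper half-plane. Stability is preserved by differentiation, positive linear substitutions, real specialization of a variable, and limits of bounded degree. Also $\det(\sum z_jS_j)$ is stable for $S_j\succeq0$. See \cite{Wa} for these facts. The next lemma is a variant of \cite[Section 4]{MSS}.

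\begin{lem}\label{stab}
Let $S_j\succeq0$ be independent integrable matrices, each nonrandom or of rank at most one. Then $\E\det(\sum z_jS_j)$ is stable. It depends on each rank-one $S_j$ only through $\E S_j$, and affinely.
\end{lem}

\bprf For rank-one $S$ we have $\E\det(G+zS)=(1+z\partial_y)\det(G+y\E S)|_{y=0}$. If $f\not\equiv0$ is stable, then $\Im(\partial_yf/f)\le0$ while $\Im(1/z)<0$. So $f+z\partial_yf$ is stable. \eprf

\medskip
By homogeneity, a nonzero polynomial of this kind has no zero with all $\Re z_j>0$. In particular it has none when each $z_j$ equals $1$ or a common $w\in\mathbb D$. Note also that every nonnegative definite matrix is the mean of a random matrix of rank at most one.

\subsection{Proof of Theorem \ref{lsd}}

The proof of Lemma \ref{stab} gives
\[
\E\det M(w)=(1+w\partial_{y_1}/n_1)^{n_1}(1+\partial_{y_2}/n_2)^{n_2}\det(y_1\Sigma_1+y_2\Sigma_2)\big|_{y=0}=P(w).
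\]
By [C], $P$ has a positive coefficient. So it has no zero in $\mathbb D$, which proves (i).

Write $\partial=w\,d/dw$. Let $\mathcal B$ be the class of nonzero positive mixtures of the functions $w/(1-b+wb)$, $0\le b\le1$. For $F\in\mathcal B$, $\arg F$ lies between $0$ and $\arg w$, and $0\le\partial\log F\le1$ for $w>0$. Put
\[
h_1=n_1-\partial\log P=n_1-\sum_i\psi_{\bar b_i},\qquad h_2=q-h_1 .
\]
By \eqref{P}, at least $p-n_1$ of the $\bar b_i$ equal 0 and at least $p-n_2$ equal 1. Hence $wh_1,h_2\in\mathcal B$.

Let a superscript $(i)$ denote deletion of the $i$-th coordinate, so that $h_1^{(i)}+h_2^{(i)}=q+1$. From \eqref{P},
\[
P/P^{(i)}=\theta_iwh_1^{(i)}/n_1+h_2^{(i)}/n_2\in\mathcal B .
\]
Thus $\epsilon_i:=h_1^{(i)}-h_1=\partial\log(P/P^{(i)})\in[0,1]$ for $w>0$. Put
\[
\pi_i=\theta_i\partial_{\theta_i}\log P,\quad \gamma=h_1-\nu_1,\quad N_i=d_i\frac{h_1^{(i)}}{\nu_1}+(1-d_i)\frac{h_2^{(i)}}{\nu_2},\quad\omega_i=\frac{q\,d_i(1-d_i)}{\nu_1\nu_2}.
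\]
Then $P/P^{(i)}=N_i\nu_2(1+\theta_iu)/n_2$ and $\pi_i=d_ih_1^{(i)}/(\nu_1N_i)$. Therefore
\[
d_i-\pi_i=\frac{d_i(1-d_i)}{N_i}\Big(\frac{h_2^{(i)}}{\nu_2}-\frac{h_1^{(i)}}{\nu_1}\Big)=\frac{\omega_i}{N_i}\Big(\frac{\nu_1}q-\epsilon_i-\gamma\Big).
\]
Since $\sum\pi_i=\partial\log P$, the left sides sum to $\gamma$, and
\begin{equation}\label{gap}
\gamma\Big(1+\sum_i\frac{\omega_i}{N_i}\Big)=\sum_i\frac{\omega_i}{N_i}\Big(\frac{\nu_1}q-\epsilon_i\Big).
\end{equation}
For $w>0$ this gives $|\gamma|\le1$. Hence $|h_a^{(i)}-\nu_a|\le2$, and
\begin{equation}\label{odds}
|\pi_i-d_i|\le\frac{8d_i(1-d_i)}{\min_a\nu_a(w)}\qquad\mbox{if }\min_a\nu_a(w)\ge4 .
\end{equation}

Now repeat every $\theta_i$ $N$ times and multiply $n_1,n_2$ by $N$. This multiplies $\nu_a$ by $N$, while $|\gamma|\le1$ persists. Any weak limit $U$, as $N\to\infty$, of the empirical distribution of the new $\bar b_i$ satisfies (ii). It is unique because the transform determines its moments. The same limit shows that $w\nu_1,\nu_2\in\mathcal B$. \eprf

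\medskip
We shall also use the limiting case $n_a=\infty$, in which $B_a=\Sigma_a$ and $\nu_a/n_a=1$. The representation $\sum d_i=p\int\psi_b\,dU$, the bound $|\sum\pi_i-\sum d_i|\le1$, the bound \eqref{odds}, and the membership in $\mathcal B$ for the remaining sample all pass to this limit. They also pass to singular $\Sigma_a$ satisfying [C].

\subsection{Some useful identities}

We now consider one sample $x_1,\dots,x_n$ satisfying [A] and [B]. A {\em model} is a matrix
\[
M=M_0+\sum_{j=1}^n\Gamma x_jx_j^*\Gamma^* .
\]
Here $M_0$ is independent of the sample and is a sum of matrices as in Lemma \ref{stab}. We require that $M$ remain almost surely nonsingular when one term $j$ is deleted. In the real case all matrices are real.

Let $\E_r$ denote expectation given $x_{r+1},\dots,x_n$, so that $r$ vectors are still unseen. Put
\[
P_r=\E_r\det M,\qquad K_r=\frac r{P_r}\E_r\big[\Gamma^*\adj(M-\Gamma x_1x_1^*\Gamma^*)\Gamma\big]\succeq0 .
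\]
By Lemma \ref{stab} any unseen vector may replace $x_1$ here. Hence
\begin{equation}\label{inc}
P_{r-1}/P_r=1+\Delta_r,\qquad\Delta_r=(x_r^*K_rx_r-\tr K_r)/r .
\end{equation}
Let $\Xi$ be the swap $g\otimes g'\mapsto g'\otimes g$.

\begin{lem}\label{step}
Condition on $x_{r+1},\dots,x_n$. Write $K=K_r$, $x=x_r$, $y=r(1+\Delta_r)$ and $\varsigma=\tr(K-K^2)$. Then $K\preceq I$, $\tr K\le r$, and
\[
K_{r-1}=K-D/y,\qquad D=Kxx^*K+\Lambda,\qquad\Lambda=\cL(xx^*)+\Lambda_0 ,
\]
where the matrix $\Lambda_0\succeq0$ and the linear map $\cL$ do not depend on $x$. Moreover:
\begin{enumerate}
\item[(a)] $\tr S'\cL(S)=\tr L(S'\otimes S)$ for a Hermitian $L\preceq2I$ with $\Xi L=L\Xi=-L$;
\item[(b)] $\cL$ preserves nonnegative definiteness, $\E_r\Lambda=K-K^2$, and $\tr D\le y$;
\item[(c)] $\|L\|_2^2\le7\varsigma$.
\end{enumerate}
\end{lem}

\bprf Let $Q(S)=\E_r\det(M_0+\sum_{j>r}\Gamma x_jx_j^*\Gamma^*+\Gamma S\Gamma^*)$, with homogeneous parts $Q_j$. Put
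\[
Z(S,t)=(t+\partial_S)^rQ(0)=\sum_{j\le r}(r)_jt^{r-j}Q_j(S),\qquad\one=(I,1),
\]
where $\partial_S$ is the derivative in the direction $S$. Thus $Z(S,1)$ is the value that $P_r$ would take if the unseen vectors had covariance $S$. In particular $Z(\one)=P_r$ and $\partial_{(S,0)}\log Z(\one)=\tr KS$.

Let $\alpha,\alpha'$ lie in the cone $\{(S,t):S\succeq0,\ t\ge0\}$. We claim that $Z(z_1\alpha+z_2\alpha'+z_3\one)$ is stable. Let $S(z)$ be the matrix component of its argument. For large $N$, the polynomial $t^NQ(NS(z)/t)$ is stable in $(z,t)$ by Lemma \ref{stab}. Applying $(r!/N!)\partial_t^{N-r}$ gives
\[
\sum_{j\le r}\frac{N^j}{(N)_j}(r)_jt^{r-j}Q_j(S(z)),
\]
which tends to $Z(S(z),t)$. Substituting for $t$ proves the claim.

Set $z_3=1$ and $z_1=0$. Near $z_2=0$, the function $\partial_{z_1}\log Z$ is real for real $z_2$ and has nonpositive imaginary part for $\Im z_2>0$. So its derivative at 0 is nonpositive. Together with Euler's identity, this gives
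\begin{equation}\label{ray}
\cH(\alpha,\alpha'):=-\partial_\alpha\partial_{\alpha'}\log Z(\one)\ge0,\qquad\cH(\alpha,\one)=\partial_\alpha\log Z(\one).
\end{equation}
Euler's identity also gives $\tr K=r-\partial_t\log Z(\one)\le r$.

Take $\alpha=(xx^*,1)$, so that $\partial_\alpha\log Z(\one)=y$. Since $Q$ is affine in rank-one directions, the polynomial $Z$ of the next step is $\partial_\alpha Z/r$. Hence $K_{r-1}=K-D/y$ with $\tr DS=\cH(\alpha,(S,0))$. By \eqref{ray}, $\E_rD=K$ and $\tr D\le y$. Also the matrix $\Lambda_0$ defined by $\tr\Lambda_0S=\cH((0,1),(S,0))$ is nonnegative definite.

For $G\succ0$ and $\tilde G=\Gamma^*G^{-1}\Gamma$, the mixed derivative of $\det(G+\Gamma\,\cdot\,\Gamma^*)$ at zero in the directions $S,S'$ is
\[
\det G\cdot\tr[(\tilde G\otimes\tilde G)(I-\Xi)(S'\otimes S)].
\]
By continuity and averaging, $\partial_{(S,0)}\partial_{(S',0)}Z(\one)=Z(\one)\tr\Theta(S'\otimes S)$ with $\Theta\succeq0$ and $\Xi\Theta=\Theta\Xi=-\Theta$. Put $L=(K\otimes K)(I-\Xi)-\Theta$ and define $\cL$ as in (a). Then
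\[
\cH((S,0),(S',0))=\tr S'(KSK+\cL(S)),
\]
which gives the formula for $D$.

By antisymmetry, $g^*\cL(xx^*)g$ does not change when a multiple of $x$ is added to $g$. So we may assume $x^*Kg=0$, and then this quantity equals $\cH((xx^*,0),(gg^*,0))\ge0$. Thus $\cL$ is positive, and $K-K^2=\E_r\Lambda\succeq\cL(I)\succeq0$. Hence $K\preceq I$ and $L\preceq2I$. This proves (a) and (b).

The map $\cL$ is self-adjoint and positive with $\cL(I)\preceq I$, so its eigenvalues lie in $[-1,1]$. The sum of their squares is $\ell:=\|L\|_2^2$. Let $g$ be a standard complex Gaussian vector, $Y=\cL(gg^*)\succeq0$, and $\tilde Y=Y-\cL(I)$. Then $\E\tr Y\le\varsigma$ and $\E\tr\tilde Y^2=\ell$. In coordinates $\cL(S)_{ab}=\sum L_{aj,bi}S_{ij}$, and Wick's formula gives
\[
\E\tr\tilde Y^3=\sum L_{aj,bi}L_{bi,ck}L_{ck,aj}+\sum L_{aj,bi}L_{bk,cj}L_{ci,ak}.
\]
The first sum is $\tr L^3\le2\ell$. Since $L_{aj,bi}=-L_{aj,ib}$, the second is minus the trace of the map $\cL^3$, so it is at most $\ell$. Therefore
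\[
\E\tr Y^3=\tr\cL(I)^3+3\E\tr\cL(I)\tilde Y^2+\E\tr\tilde Y^3\le\varsigma+6\ell .
\]
By Cauchy--Schwarz, $\ell^2\le(\E\tr Y^2)^2\le\E\tr Y\cdot\E\tr Y^3\le\varsigma(\varsigma+6\ell)$. This proves (c). \eprf

\medskip
In particular $\|K_r\|_2^2\le r$. So $\E_r\Delta_r^2\le C/r$, and by \eqref{Q2} the event $\Delta_r<-1/2$ has conditional probability at most $C/r^2$.

\begin{lem}\label{ric}
Let $K_r,K_r'$ belong to two models built on the same sample, with $n-\tr K_nK_n'\ge1$. Define $\delta\in[1,\infty]$ by $\tr K_nK_n'=n^2/(n+\delta)$. Then
\[
\E\Big|\tr K_rK_r'-\frac{r^2}{r+\delta}\Big|^2\le C,\qquad1\le r\le n .
\]
\end{lem}

\bprf Put $v_r=r-\tr K_rK_r'\in[0,r]$, and note that $\delta\ge v_n$. Fix $r\ge2$ and condition as in Lemma \ref{step}. Write $v=v_r$, and use primes for the second model. From $\tr K,\tr K'\le r$ we get
\begin{equation}\label{small}
\|K-K'\|_2^2+\varsigma+\varsigma'\le2v .
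\end{equation}
Put $f=\Re\,x^*KK'x$. Then $\tr DD'=f^2+\phi$, where
\[
\phi=(\Im\,x^*KK'x)^2+\tr\Lambda\Lambda'+x^*K\Lambda'Kx+x^*K'\Lambda K'x\ge0 .
\]
We claim that $\E_r\phi\le C(1+v)$. For the first term use \eqref{Q1} and $\|KK'-K'K\|_2\le2\|K-K'\|_2$. For the second, \eqref{Q1} and Lemma \ref{step}(c) give $\E_r\tr\Lambda^2\le\varsigma+C\|L\|_2^2\le Cv$. For the third, put $z=\sum_i(\E x_i^2)Ke_i\otimes e_i$, where $x_i$ are the entries of $x$. Expanding the fourth moments gives
\[
\E_r\,x^*K\Lambda'Kx\le\tr K^2(K'-K'^2)-\tr K\cL'(K)+z^*L'z+C\sum_i\tr\cL'(e_ie_i^*).
\]
In the real case $z$ is a symmetric tensor, so $L'z=0$. In the complex case $\|z\|^2\le C$. So the right side is at most $C(1+v)$. The fourth term is treated in the same way.

Next put
\[
a=y-f-vy/r,\qquad c=\tr DK'-f-va/r,
\]
and define $a',c'$ symmetrically. These variables are centered. The quadratic form $y-f$ has matrix $K-\frac12(KK'+K'K)$. The form $\tr DK'-f$ has matrix $KK'K+\cL(K')-\frac12(KK'+K'K)$. By \eqref{small} and $0\preceq\cL(K')\preceq K-K^2$, both have Frobenius norm at most $C\sqrt v$. As $y$ has variance at most $Cr$, the variances of $a,a',c,c'$ are at most $Cv$.

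Lemma \ref{step} gives $v_{r-1}=v-1+\tr DK'/y+\tr D'K/y'-\tr DD'/(yy')$. This can be rewritten as
\[
\eta:=v_{r-1}-v+\frac{v^2}{r^2}=\frac cy+\frac{c'}{y'}-\frac{\phi+aa'}{yy'} .
\]
Also $|\eta|\le2$, because $D/y$ and $D'/y'$ are nonnegative definite with trace at most 1.

Put $m=(c+c')/r$, so that $\E_rm=0$ and $\E_rm^2\le Cv/r^2$. On the event $y,y'\ge r/2$ use $|c/y-c/r|\le2|c||y-r|/r^2$. On its complement, which has probability at most $C/r^2$, use $|\eta-m|\le2+|m|$. Cauchy--Schwarz then gives $\E_r|\eta-m|\le C\sqrt{1+v}\,r^{-3/2}$. Since $\eta^2\le4m^2+4|\eta-m|$, we obtain
\begin{equation}\label{eta}
|\E_r\eta|+\E_r\eta^2\le C\sqrt{1+v}\;r^{-3/2}.
\end{equation}

The sequence $\bar v_r=r\delta/(r+\delta)$ satisfies $\bar v_n=v_n$ and $\bar v_{r-1}=\bar v_r-\bar v_r^2/r^2+O(\bar v_r/r^2)$. Hence
\[
v_{r-1}-\bar v_{r-1}=\Big(1-\frac{v_r+\bar v_r}{r^2}\Big)(v_r-\bar v_r)+\eta+O(\bar v_r/r^2),
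\]
and the first factor lies in $[0,1-\bar v_r/r^2]$. By \eqref{eta}, $V_r=\E(v_r-\bar v_r)^2$ satisfies
\[
V_{r-1}\le(1-\bar v_r/r^2)V_r+Cr^{-3/2}(1+V_r)+C\sqrt{\bar v_r}\,r^{-3/2}(1+\sqrt{V_r}).
\]
For $r\ge\delta$ we have $\bar v_r\le\delta$ and $\sum_{r\ge\delta}\sqrt\delta\,r^{-3/2}\le C$, so $V_{r-1}\le C$ in this range. For $r<\delta$ we have $r/2\le\bar v_r\le r$, so
\[
V_{r-1}\le\Big(1-\frac1{4r}\Big)V_r+\frac{C_1}r+Cr^{-3/2}V_r .
\]
Thus $\max(V_r,4C_1)$ grows by a factor of at most $1+Cr^{-3/2}$ per step, and it stays bounded. \eprf

\subsection{Fluctuations due to one sample}

For Hermitian matrices between $0$ and $I$ put
\[
c(A,A')=-\kappa\log\Big(1-\frac{\tr AA'}n\Big)+\frac1{n^2}\sum_{i,j}\beta_{ij}A_{ii}A'_{ii}.
\]
Write $K\approx A$ if $n-\tr A^2\to\infty$ and $\|K-A\|_1=o(n-\tr A^2)$. This relation is symmetric and transitive. Since $2\tr AA'\le\tr A^2+\tr A'^2$, the relations $K\approx A$ and $K'\approx A'$ imply $c(K,K')=c(A,A')+o(1)$. For a given model let $\Omega=\{\min_r\Delta_r\ge-1/2\}$.

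\begin{lem}\label{clt}
Consider a fixed number of models, indexed by $l$ and built on the same sample, with $K_n^l\approx A^l$. Then $\Pr(\Omega)\to1$ for each of them. For bounded real $t_l$, the quantity $s^2=\sum t_lt_mc(A^l,A^m)$ is at least $-o(1)$. If it is bounded, then
\[
\E\exp\Big\{i\sum_lt_l\big[\log(P_0^l/P_n^l)+\tfrac12c(A^l,A^l)\big]\Big\}-e^{-s^2/2}\to0 .
\]
\end{lem}

\bprf We may take $A^l=K_n^l$. Put $R_r=K_r/r$.

\step{1} Take one model, with $v=n-\tr K_n^2\to\infty$. Let $r_0=\lceil v^{1/4}\rceil$ and $r_1=\lceil v^{1/2}\rceil$. By Lemma \ref{ric}, $\E\tr K_r^2\le C$ for $r\le r_1$. So $\sum_{r_0<r\le r_1}\E\Delta_r^2\to0$, and $P_{r_0}/P_{r_1}\to1$ in probability. By definition $P_rR_r$ is a martingale as $r$ decreases, whence
\[
\E\Big[\frac{P_{r_0}}{P_{r_1}}\tr K_{r_0}K_{r_1}\Big]=\frac{r_0}{r_1}\E\tr K_{r_1}^2\to0 .
\]
Since $K_{r-1}\preceq K_r$, for each fixed $r$ we get $\tr K_r^2\le\tr K_{r_0}K_{r_1}\to0$ in probability. This, Lemma \ref{ric}, the bound $\|R_r\|_2^2\le1/r$ and dominated convergence give, for any two of the models,
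\begin{equation}\label{qv}
\sum_r\E\Big|\tr R_rR_r'-\frac1{r+\delta}\Big|\to0,\qquad\sum_r\E\|R_r\|_2^3\to0 .
\end{equation}
Here $\delta\to\infty$, so $\sum_r(r+\delta)^{-1}=-\log(1-\tr K_nK_n'/n)+o(1)$. By \eqref{Q2} and \eqref{qv}, $\Pr(\Omega)\to1$.

\step{2} For $r\ge2$, Lemma \ref{step} gives
\[
(R_{r-1})_{ii}=(R_r)_{ii}\Big(1+\frac{\chi_r}{1+\Delta_r}\Big),\qquad\chi_r=\frac{1+\Delta_r-D_{ii}/K_{ii}}{r-1},
\]
with $\chi_r=0$ if $K_{ii}=0$. The entry $D_{ii}$ is a nonnegative constant plus a nonnegative quadratic form, and its mean is $K_{ii}$. So its variance is at most $CK_{ii}^2$. Thus $\E_r\chi_r=0$ and $\E_r\chi_r^2\le C/r^2$.

Put $\tilde\chi_r=\chi_r(1+\Delta_r)^{-1}1_{\{\Delta_r\ge-1/2\}}$. Then $|\tilde\chi_r-\chi_r|\le2|\chi_r\Delta_r|$, so $|\E_r\tilde\chi_r|+\E_r\tilde\chi_r^2\le Cr^{-3/2}$. Computing two moments gives $\E(\prod_{j>r}(1+\tilde\chi_j)-1)^2\le Cr^{-1/2}$. Hence
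\begin{equation}\label{dg}
\E\,1_\Omega\sum_{r,i}\big((R_r)_{ii}-(R_n)_{ii}\big)^2\le C\sqrt n\,\|R_n\|_2^2\le C/\sqrt n .
\end{equation}

\step{3} By [A],
\[
\E_r\Delta_r\Delta_r'=\kappa\tr R_rR_r'+\sum_i\beta_{ir}(R_r)_{ii}(R_r')_{ii}+O(1/(nr)).
\]
So \eqref{qv} and \eqref{dg} give $\sum_r\E_r\Delta_r\Delta_r'=c(K_n,K_n')+o_P(1)$. In particular $s^2\ge-o(1)$.

Let $\Psi(t)=\min(t^2,|t|^3)$, which satisfies $\Psi(t+t')\le8\Psi(t)+8\Psi(t')$. We claim that
\begin{equation}\label{lind}
\sum_r\E_r\Psi(\Delta_r)=o_P(1).
\end{equation}
The off-diagonal part of $\Delta_r$ is handled by \eqref{Q1} and \eqref{qv}. By \eqref{dg}, the diagonal part may be replaced by $\sum_i(R_n)_{ii}(|x_{ir}|^2-1)$. Split $|x_{ir}|^2$ according to whether it exceeds $\epsilon^2n$, and center both pieces. The large pieces have total variance $o(1)$ by [B], because the weights $(K_n)_{ii}^2$ lie in $[0,1]$ and sum to at most $n$. By Rosenthal's inequality, the small pieces have total third moment at most $C(n^{-1/2}+\epsilon^2)$. This proves \eqref{lind}.

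Now $\Delta_r^21_{\{|\Delta_r|>1\}}\le\Psi(\Delta_r)$, and $\Delta_r^21_{\{|\Delta_r|\le1\}}$ has conditional variance at most $\E_r\Psi(\Delta_r)$. So \eqref{lind} and Lenglart's inequality show that $\sum\Psi(\Delta_r)$ and $\sum(\Delta_r^2-\E_r\Delta_r^2)$ are $o_P(1)$. By \eqref{inc},
\[
\log(P_0/P_n)=\sum_r\Delta_r-\tfrac12c(K_n,K_n)+o_P(1).
\]
The martingale $\sum_r\sum_lt_l\Delta_r^l$ has conditional variance $s^2+o_P(1)$. It satisfies the conditional Lindeberg condition by \eqref{lind}. The martingale CLT \cite[Corollary 3.1]{HH}, applied along subsequences, ends the proof. \eprf

\begin{lem}\label{apriori}
Split the terms of a model into two groups, $M=M_1+M_2$, with the whole sample in one group, and suppose $n-\tr K_n^2\ge1$. Put $P_r(w)=\E_r\det(wM_1+M_2)$. Then
\[
\E\,1_\Omega\big|[\zeta^k]\log\big(P_0(w)/P_n(w)\big)\big|\le Ck\log(2k),\qquad k\ge1 .
\]
\end{lem}

\bprf For $w>0$ the model $wM_1+M_2$ defines $K_r(w)$ and $\Delta_r(w)$. These are rational in $w$ and analytic in $\mathbb D$. We omit the argument when $w=1$. Let $|\zeta|=1-1/(2k)$, and let $\langle\cdot\rangle$ denote the average over this circle.

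\step{1} Let $g$ be a unit vector and $t>0$. Giving the unseen vectors the covariance $I+(t-1)gg^*$ multiplies $P_r(w)$ by $1+(t-1)F$, where $F=g^*K_r(w)g$. By Lemma \ref{stab} this factor has no zero in $\mathbb D$. So $F$ is constant or, by the open mapping theorem, omits $(-\infty,0]\cup[1,\infty)$. Applying \eqref{H} to $F$ and $1-F$ for all complex $g$, we get
\[
K_r(w)=K_r^{1/2}SK_r^{1/2},\qquad I-K_r(w)=(I-K_r)^{1/2}S'(I-K_r)^{1/2},
\]
with $\|S\|,\|S'\|\le Ck^2$. Since also $K_r(w)-K_r=K_r(w)(I-K_r)-(I-K_r(w))K_r$, it follows that
\begin{equation}\label{ab}
\|K_r(w)-K_r\|_2^2\le Ck^4\min(\tr K_r^2,\ r-\tr K_r^2).
\end{equation}

\step{2} Let $\tilde M$ be $w^{1/2}M_1+w^{-1/2}M_2$ with the term of $x_1$ deleted. Put $G=\E_r[\Gamma^*\adj(\tilde M)\Gamma]/\E_r\det\tilde M$. Then $K_r(w)=rG/f$, where $f=w^{\mp1/2}+\tr G$ and the sign depends on the group containing the sample.

By Lemma \ref{stab}, $1+tg^*Gg\ne0$ for $\Re t>0$. So the Hermitian part of $G$ is nonnegative definite. By Herglotz's theorem, $G=\int H\,dN$, where $H=(e^{i\vartheta}+\zeta)/(e^{i\vartheta}-\zeta)$ and $N$ is a positive matrix measure of total mass $G_0=G|_{\zeta=0}$. Cauchy--Schwarz and $|H|^2\le Ck\,\Re H$ give
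\[
\|G\|_2^2\le\|G_0\|\int|H|^2\,d\tr N\le Ck\|G_0\|\,\Re f .
\]
As $\Re(1/f)=\Re f/|f|^2$ is harmonic,
\begin{equation}\label{cc}
\langle\|K_r(w)\|_2^2\rangle\le Ckr^2\|G_0\|\langle\Re(1/f)\rangle=Ckr\|K_r\|\le Ckr .
\end{equation}

\step{3} For $t\ge0$, the polynomial $(P_{r-1}+tP_r)/(1+t)$ arises by giving the $r$-th vector the covariance $(x_rx_r^*+tI)/(1+t)$. So it has no zero in $\mathbb D$, and $1+\Delta_r(w)$ omits $(-\infty,0]$. Hence $\Im\log(P_0(w)/P_n(w))$ is the sum of the principal arguments of the $1+\Delta_r(w)$.

Put $\eta_r=\Delta_r(w)-\Delta_r$. For all $z\ne-1$ we have $|\arg(1+z)-\Im z|\le C|z|^2$. Taking $z=\eta_r/(1+\Delta_r)$, we get on $\Omega$
\[
\Big|\Im\log\frac{P_0(w)}{P_n(w)}\Big|\le\Big|\sum_r\eta_r\Big|+C\sum_r\big(|\eta_r|^2+|\eta_r\Delta_r|\big).
\]
The $\eta_r$ are martingale differences. By \eqref{ab}, \eqref{cc} and Lemma \ref{ric} with $K'=K$,
\[
\E\langle|\eta_r|^2\rangle\le C\min\Big(\frac kr,\ \frac{k^4\delta}{r^2},\ \frac{k^4}\delta+\frac{k^4}{r^2}\Big),\qquad\E\Delta_r^2\le\frac C{r+\delta}+\frac C{r^2}.
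\]
Use the second bound in the minimum for $r>\delta k^3$, the third for $k^3<r<\delta/k^3$, and the first otherwise. This gives $\sum_r\E\langle|\eta_r|^2\rangle\le Ck\log(2k)$. By Cauchy--Schwarz, the cross terms contribute at most $C\sqrt k\log(2k)$ for $r\le\delta k^4$. The remaining ones contribute at most $\sum_{r>\delta k^4}Ck^2\sqrt\delta\,r^{-3/2}\le C$. Finally, $|[\zeta^k]F|\le4\langle|\Im F|\rangle$ for every analytic $F$. \eprf

\subsection{Proof of Theorem \ref{logdet}}

Let $\mathcal Y$ denote the second sample. Write $\cZ=\cZ_1+\cZ_2$, where
\[
\cZ_1(w)=\log\frac{\det M(w)}{\E[\det M(w)\mid\mathcal Y]},\qquad\cZ_2(w)=\log\frac{\E[\det M(w)\mid\mathcal Y]}{\E\det M(w)} .
\]
Let $c_a$ be the function $c$ for sample $a$. Fix $w,w'\in(0,\infty)$. Since $w\nu_1,\nu_2\in\mathcal B$, [D] implies $\nu_a(w)\to\infty$. We shall use twice the following identity. If $G(t)$ is an increasing family of Hermitian matrices and $k>0$, then
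\begin{equation}\label{mono}
k|t-t'|+\|G(t)-G(t')\|_1=\big|kt+\tr G(t)-kt'-\tr G(t')\big| .
\end{equation}

\step{1} {\em Initial matrices.} Regard $M(w)$ as a model for sample $a$. Its matrix $K_{n_a}$ is the gradient of $\log P(w)$ with respect to the covariance of the $x_{aj}$. By \eqref{P}, $P(w)$ is a linear functional of $t\mapsto\det(t\Sigma_1+\Sigma_2)$, so its gradient in $\Sigma_a$ is diagonal. Hence $K_{n_a}$ is obtained from $A_a(w)$ by replacing each $d_i$ with $\pi_i$ in its spectral decomposition. As $\sum d_i(1-d_i)+\nu_a=n_a-\tr A_a^2$, \eqref{odds} gives
\begin{equation}\label{init}
K_{n_a}\approx A_a(w).
\end{equation}
This also holds when the other sample size is infinite and $\nu_a\to\infty$. In particular, Lemma \ref{clt} applies to $\cZ_2$ with kernel $c_2(A_2(w),A_2(w'))$, and
\begin{equation}\label{f2}
n_2-\tr A_2(w)A_2(w')=\nu_2(w)+\rho(w',w).
\end{equation}

\step{2} {\em The first sample given the second.} For $t>0$ put
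\[
\hat A(t)=t\,\Gamma_1^*(t\Sigma_1+B_2)^{-1}\Gamma_1,\qquad\hat\tau(t)=\tr\hat A(t).
\]
The auxiliary model $t\Sigma_1+B_2$ is the case $n_1=\infty$. Let $\tau(t)$ be its value of $\sum d_i$. At $t=t_w:=w\nu_1(w)/n_1=u(w)\nu_2(w)/n_2$, its system \eqref{sys} is solved by $u(w)$ and $\nu_2(w)$. So $\tau(t_w)=n_1-\nu_1(w)$, and its $\nu_2$ diverges whenever $t\asymp t_w$. Lemma \ref{apriori} with $k=1$, together with $\Pr(\Omega)\to1$ and $|\sum\pi_i-\sum d_i|\le1$, gives
\begin{equation}\label{tau}
\hat\tau(t)=\tau(t)+O_P(1)\qquad\mbox{for nonrandom }t\asymp t_w .
\end{equation}

Given $\mathcal Y$, the model $M(w)$ for the first sample is the case $n_2=\infty$, with $B_2$ in place of $\Sigma_2$. Its matrix $A_1$ is $\hat A(\hat t)$ and its $\nu_1$ is $n_1\hat t/w$, where $n_1\hat t/w+\hat\tau(\hat t)=n_1$. By \eqref{mono} and \eqref{tau}, these differ by $O_P(1)$ from $\hat A(t_w)$, in trace norm, and from $\nu_1(w)$. So by \eqref{init} the initial matrix of this model is $\approx\hat A(t_w)$ in probability.

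\step{3} {\em The logarithmic term.} Write $\tau[t,t']=t(\tau(t)-\tau(t'))/(t-t')$, and likewise for $\hat\tau$. Then
\[
n_1-\tr\hat A(t)\hat A(t')=n_1-\hat\tau(t)+\hat\tau[t,t'] .
\]
Both $\tau[t,t']$ and $\hat\tau[t,t']$ are positive mixtures of $\psi_b(t)(1-\psi_b(t'))$. So they change by a factor $1+O(\epsilon)$ when $t'$ does. Take $t=t_w$ and $t'=t_{w'}$, and move $t'$ by such a factor so that $|t'/t-1|\ge\epsilon$. Then \eqref{tau} gives
\[
\hat\tau[t_w,t_{w'}]=(1+O(\epsilon))\,\tau[t_w,t_{w'}]+O_P(1/\epsilon).
\]
By \eqref{rho}, $\tau[t_w,t_{w'}]=\nu_2(w)\rho(w,w')/(\nu_2(w)+\rho(w',w))$. Since $\nu_1(w)\to\infty$ and $\epsilon$ is arbitrary,
\begin{equation}\label{f1}
n_1-\tr\hat A(t_w)\hat A(t_{w'})=(1+o_P(1))\,\frac{n_1n_2J(w,w')}{\nu_2(w)+\rho(w',w)} .
\end{equation}

\step{4} {\em The fourth-moment term.} Let $t=t_w$. Let $g$ be a nonrandom vector, real in the real case, with
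\[
g^*\big(t\Sigma_1+(\nu_2/n_2)\Sigma_2\big)^{-1}g=\sum_i\frac{|g_i|^2d_i}{t\theta_i}=1 .
\]
Compare the models $M=t\Sigma_1+B_2$ and $M'=M+gg^*$. For $M_0=t\Sigma_1$ or $t\Sigma_1+gg^*$, the matrix $A_2$ equals $s\Gamma_2^*(M_0+s\Sigma_2)^{-1}\Gamma_2$, where $s$ solves $n_2s+\tr A_2=n_2$. At equal $s$ the two matrices differ by a rank-one matrix of norm at most 1. By \eqref{mono}, their values of $\nu_2=n_2s$ differ by at most 1, and their matrices $A_2$ by at most 2 in trace norm.

So both initial matrices are $\approx A_2(w)$. Lemma \ref{clt} with opposite coefficients, for which $s^2=0$, and then \eqref{odds} give
\[
1+g^*M^{-1}g=\frac{\det M'}{\det M}=(1+o_P(1))\frac{\E\det M'}{\E\det M}=(1+o_P(1))\Big(1+\sum_i\frac{|g_i|^2\pi_i}{t\theta_i}\Big)=2+o_P(1).
\]
This holds for every sequence $g$. Taking $g$ proportional to $\Gamma_1e_i$, we get $\hat A(t_w)_{ii}/A_1(w)_{ii}\to1$ in probability, uniformly in the $i$ with $\Gamma_1e_i\ne0$. Hence $\sum_i\E(A_1(w)_{ii}-\hat A(t_w)_{ii})_+=o(n_1)$. The two traces differ by $O_P(1)$, so
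\begin{equation}\label{f3}
\sum_i|\hat A(t_w)_{ii}-A_1(w)_{ii}|=o_P(n_1).
\end{equation}

\step{5} {\em Conclusion.} By \eqref{f2}, \eqref{f1} and \eqref{f3},
\[
c_1(\hat A(t_w),\hat A(t_{w'}))=\cC(w,w')-c_2(A_2(w),A_2(w'))+o_P(1).
\]
The two variances are at least $-o(1)$ and add up to $s^2+o_P(1)$, so both are bounded. Apply Lemma \ref{clt} given $\mathcal Y$, along subsequences on which the errors tend to zero almost surely. The conditional characteristic function of the centered $\cZ_1$-part is then a nonrandom Gaussian one, up to $o_P(1)$. As $\cZ_2$ is a function of $\mathcal Y$, the theorem follows.

For the endpoints, $\cZ_1(0)=\cZ_2(\infty)=0$. The initial matrices of $\cZ_1(\infty)$ and $\cZ_2(0)$ are $\Pi_1$ and $\Pi_2$, with $n_a-\tr\Pi_a^2=n_a-p\to\infty$. Moreover $n_1-\tr\hat A(t_w)\Pi_1=\nu_1(w)+O_P(1)$ and $n_2-\tr A_2(w)\Pi_2=\nu_2(w)$. These agree with $J(w,\infty)=\nu_1(w)/n_1$ and $J(w,0)=\nu_2(w)/n_2$, so the same argument applies. \eprf

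\subsection{Proof of Theorem \ref{main}}

\step{1} {\em The $c_{kl}$ are bounded.} Since $w\nu_1,\nu_2\in\mathcal B$, the function $u$ is analytic in $\mathbb D$ and omits $(-\infty,0]$, and \eqref{sys} holds throughout $\mathbb D$. As $w$ is a real rational function of $u$, the function $u$ is univalent and is real only for real $w$. Being increasing on $(0,\infty)$, it preserves the upper half-plane.

Grunsky's inequality \cite[Chapter 4]{Du} implies the following. If $F$ is univalent in the disc and $k,l\ge1$, the coefficient of $\zeta^k\zeta'^l$ in $\log[(F(\zeta)-F(\zeta'))/(\zeta-\zeta')]$ has modulus at most $(kl)^{-1/2}$. Applied to $w(\zeta)$ and $u(w(\zeta))$ in \eqref{J}, this bounds the coefficients of $\log J$ with $k,l\ge1$. For $l=0$, note that $\nu_1(w)$ and $(u(w)-u(1))/(w-1)$ omit $(-\infty,0]$. So $|\Im\log J(w,1)|\le2\pi$, which bounds the remaining coefficients.

Each $d_i$ preserves the upper half-plane and maps $(0,\infty)$ into $(0,1)$. By Nevanlinna's representation it is a probability mixture of the $\psi_b$. With $1-2b=\cos\vartheta$,
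\[
\psi_b=b+\sum_{k\ge1}\sin\vartheta\sin(k\vartheta)\,\zeta^k,\qquad\sin^2\vartheta=4b(1-b).
\]
The entry $A_a(w)_{ii}$ is a combination of the $d_j$, or of the $1-d_j$, with nonnegative constant weights of sum at most 1. So Jensen's inequality gives $|[\zeta^k]A_a(w)_{ii}|^2\le4A_a(1)_{ii}$ for all $k\ge0$. Since $\tr A_a(1)\le n_a$, the last term of \eqref{C} has bounded coefficients too.

\step{2} {\em Convergence.} The expansion
\begin{equation}\label{cheb}
\log(1-b+wb)=-2\sum_{k\ge1}\frac{\zeta^k}k\big(T_k(1-2b)-1\big)
\end{equation}
gives $W(\varphi)=-\frac12\sum_{k\ge1}k\hat\varphi_k[\zeta^k]\cZ$. Apply Lemma \ref{apriori} to $\cZ_2$, and conditionally to $\cZ_1$. This yields an event $\Omega'$ with probability tending to one such that
\begin{equation}\label{tight}
\E\,1_{\Omega'}|[\zeta^k]\cZ|\le Ck\log(2k),\qquad k\ge1 .
\end{equation}
Hence $\cZ(w(\zeta))-\cZ(1)$ is tight in the space of analytic functions on the disc.

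Pass to a subsequence on which all $c_{kl}$ with $k+l\ge1$ converge. By Theorem \ref{logdet}, every limit point is a Gaussian process on $(-1,1)$. Its mean and covariance are the limits of
\[
-\frac12\sum_{k+l\ge1}c_{kl}\zeta^{k+l}\qquad\mbox{and}\qquad\sum_{k,l\ge1}c_{kl}\zeta^k\zeta'^l .
\]
This determines the joint law of its Taylor coefficients, and proves the theorem for polynomials. For $\varphi\in\mathcal A$, the terms with $k>N$ contribute at most $C\sum_{k>N}k^2\log(2k)|\hat\varphi_k|$ to $\E1_{\Omega'}|W(\varphi)|$, by \eqref{tight}. By Step 1 their contribution to \eqref{par} is also uniformly small. Let $N\to\infty$. \eprf

\subsection{Proof of Proposition \ref{center}}

Identity \eqref{gap} holds throughout $\mathbb D$. Put $R=2/(1-|\zeta|)$. We first show that $|\gamma|\le R^C$.

The functions $\nu_a$, $h_a$, $d_i$, $1-d_i$ and $P/P^{(i)}$ omit $(-\infty,0]$. So \eqref{H} and Cauchy's estimate give
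\[
|\epsilon_i|+|\nu_1/q|\le R^C,\qquad|\omega_i|\le R^C\omega_i(1),\qquad|N_i-1|\le R^C(1+|\gamma|)/\nu .
\]
Differentiating \eqref{sys} gives $1+\sum\omega_i=1/\partial\log u$. By \eqref{H} and Koebe's distortion theorem,
\[
\Big|1+\sum\omega_i\Big|\ge R^{-C}\Big(1+\sum\omega_i(1)\Big).
\]
Hence there is $c>0$ such that, for $R\le\nu^c$, the bound $|\gamma|\le\sqrt\nu$ and \eqref{gap} imply $|\gamma|\le R^C<\sqrt\nu$. By continuity from $\zeta=0$, we get $|\gamma|\le R^C$ whenever $R\le\nu^c$. For $R>\nu^c$, choose $a$ with $\nu_a(1)=\nu$. Then \eqref{H} gives $|\gamma|=|h_a-\nu_a|\le CR^2\nu\le R^{C'}$.

It follows that $N_i\to1$, uniformly in $i$ and locally uniformly in $w$. Let $\rho,\rho_2,\lambda$ be as in Section 4, now as functions of $w$. They satisfy
\[
\partial\log u=\lambda,\qquad\partial\nu_2=-\partial\nu_1=\lambda\rho,\qquad\partial\rho=\lambda(\rho-2\rho_2).
\]
So $\epsilon_i=\partial\log[N_i\nu_2(1+\theta_iu)]=\lambda\rho/\nu_2+\lambda d_i+o(1)$. Substituting in \eqref{gap}, we obtain locally uniformly
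\[
\gamma=\lambda\,\frac{\rho\nu_1-q\rho_2}{\nu_1\nu_2+q\rho}+o(1)=\frac12\,\partial\log J(w,w)+o(1).
\]
By Theorem \ref{lsd},
\[
\sum_i\log(1-\bar b_i+w\bar b_i)-p\int\log(1-b+wb)\,dU(b)=-\int_1^w\gamma(t)\,\frac{dt}t .
\]
By \eqref{cheb}, the difference $\sum_iT_k(1-2\bar b_i)-p\int T_k(1-2b)\,dU$ is therefore $O(k^C)$ uniformly. For fixed $k$ it equals $\frac k4[\zeta^k]\log J(w,w)+o(1)$. The coefficients $\hat\varphi_k$ decay faster than any power of $k$, so we may sum over $k$. The effect on the mean is to add $\log J$ to $\cC$. \eprf

\subsection{Proof of Proposition \ref{sharp}}

By symmetry, assume that $n_1-p$ is bounded above along a subsequence. Put $k=\min(p,n_1)$, $f_1=n_1-k+1$ and $f_2=n_2-p+k\ge1$. Then $f_1$ is bounded. Take
\[
\Sigma_1=\diag(I_{k-1},\,n_1/f_1,\,0_{p-k}),\qquad\Sigma_2=\diag(0_{k-1},\,n_2/f_2,\,I_{p-k}).
\]
Taking the Schur complement of the first and last blocks shows that $\det M(w)$ is proportional to $w^{k-1}(w\chi^2_{f_1}/f_1+\chi^2_{f_2}/f_2)$, with independent chi-square variables. So
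\[
\sum_ib_i=k-1+\frac F{1+F},
\]
where $F$ has the Fisher law with $(f_1,f_2)$ degrees of freedom. Along a further subsequence $f_1$ is constant and $f_2$ converges in $[1,\infty]$. Then $F/(1+F)$ has a nondegenerate limit on $[0,1]$. Adding $\varepsilon I$ to both matrices, with $\varepsilon\to0$ fast enough, makes them positive definite and leaves this limit unchanged. \eprf

\end{document}
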